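\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bw}{\bar w}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Inequality Yields the Ergodic Convergence of the\\ Peaceman-Rachford Splitting Method}
\author{Claude}
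\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Sun, Yuan, Zhang and Zhao that the Peaceman-Rachford (PR) splitting method with semi-proximal terms, and more generally the degenerate proximal point algorithm with any relaxation factor in $(0,2]$, converges ergodically to a solution. The proof rests on one telescoping inequality. It needs neither Baillon's ergodic theorem, nor enlargements of monotone operators, nor a reduction to the range of the preconditioner. A few more lines show that the Lipschitz hypothesis of the theorem can be dropped.
\end{abstract}

\section{Introduction}

Throughout, $\W$, $\X$, $\Y$ and $\Z$ are real Hilbert spaces of finite dimension. We are concerned with the convex optimization problem (COP)
\begin{equation}\label{primal}
\min_{y\in\Y,\,z\in\Z}\ \{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}
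\end{equation}
and its dual
\begin{equation}\label{dual}
\max_{x\in\X}\ \{-f_1^*(-B_1^*x)-f_2^*(-B_2^*x)-\langle c,x\rangle\}.
\end{equation}
The data are proper closed convex functions $f_1$ on $\Y$ and $f_2$ on $\Z$, linear maps $B_1:\Y\to\X$ and $B_2:\Z\to\X$, and a vector $c\in\X$. For $\sigma>0$, write
\[
L_\sigma(y,z;x):=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\frac{\sigma}{2}\|B_1y+B_2z-c\|^2 .
\]
Algorithm~\ref{alg:pADMM} is the preconditioned alternating direction method of multipliers (pADMM) of Xiao et al.~\cite{xiao}, which adds semi-proximal terms to the generalized method of Eckstein and Bertsekas~\cite{eckstein}. The choices $\rho=1$ and $\rho=2$ give the semi-proximal versions of the Douglas-Rachford and the Peaceman-Rachford (PR) splitting methods~\cite{lions}, respectively.

\begin{algorithm}[ht]
\caption{The pADMM for COP \eqref{primal}}\label{alg:pADMM}
\begin{algorithmic}[1]
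\State Input: $\sigma>0$, $\rho\in(0,2]$, self-adjoint positive semidefinite operators $\cT_1$ on $\Y$ and $\cT_2$ on $\Z$, and a point $w^0$. We write $w^k=(y^k,z^k,x^k)$ and $\bw^k=(\by^k,\bz^k,\bx^k)$.
\For{$k=0,1,\ldots$}
\State Step 1. $\bz^k=\argmin_{z\in\Z}\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|_{\cT_2}^2\}$;
\State Step 2. $\bx^k=x^k+\sigma(B_1y^k+B_2\bz^k-c)$;
\State Step 3. $\by^k=\argmin_{y\in\Y}\{L_\sigma(y,\bz^k;\bx^k)+\frac12\|y-y^k\|_{\cT_1}^2\}$;
\State Step 4. $w^{k+1}=(1-\rho)w^k+\rho\bw^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $\rho=2$ the iterates can oscillate, and results on their point-wise convergence call for extra hypotheses such as strong monotonicity (see, e.g., \cite{monteiro}). This leads one to the ergodic sequence
\begin{equation}\label{def:ergodic}
\bw_a^k:=\frac1{k+1}\sum_{t=0}^k\bw^t,\qquad k\ge0 .
\end{equation}
For $\cT_1=0$ and $\cT_2=0$, Davis and Yin~\cite{davis} obtained ergodic $O(1/k)$ bounds on the objective error and the infeasibility. Convergence of the sequence $\{\bw_a^k\}$ itself was proved by Chen et al.~\cite[Theorem~1 and Corollary~1]{chen}. They treat the degenerate proximal point algorithm (dPPA) of Bredies et al.~\cite{bredies}, which contains the pADMM by a result of Sun et al.~\cite{sun}. They also show by an example that $\{w^k\}$ can be unbounded and that its averages can diverge.

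The proof in \cite{chen} has two parts. The first shows that cluster points are solutions: it places an averaged residual in an $\varepsilon$-enlargement of the monotone operator and then estimates $\varepsilon$. The second shows that there is only one cluster point: it factors the preconditioner, passes to a non-expansive map on a reduced space, identifies the fixed points of that map, applies Baillon's non-linear ergodic theorem~\cite{baillon}, and carries the limit back to the original space. We know of no other proof that covers $\rho=2$. The more recent studies of the dPPA in \cite{alcantara,li,xue} also work on the range of the preconditioner, and are directed at well-posedness and point-wise convergence.

In this paper, we obtain both parts from a single inequality, applied in the original space. The point is that this inequality is \emph{affine} in $\bw^t$, so it passes to the averages $\bw_a^k$ although the resolvent does not commute with averaging. The ingredients are classical. Averaging a monotonicity inequality and then invoking maximality is the method of Br\'ezis and Lions~\cite{brezislions} and Passty~\cite{passty} for ordinary resolvents; see the survey~\cite{peypouquet}. The uniqueness step adapts Opial's argument~\cite{opial}, which Br\'ezis and Browder~\cite{brezisbrowder} extended to averages. Inequalities like ours are standard in the study of ergodic rates~\cite{chambolle,lu}. The boundedness estimate, and the fact that the preconditioner separates solutions, come from \cite[proof of Theorem~2.9]{bredies} and are used in \cite{chen} as well. Our contribution is to observe that these ideas alone prove the theorem, despite the singular preconditioner and the extreme value $\rho=2$.

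Section~\ref{sec:2} proves the theorem for the dPPA from the definitions. Section~\ref{sec:3} specializes it to the PR splitting method, and Section~\ref{sec:4} concludes. Appendix~\ref{app} removes the Lipschitz hypothesis.

\paragraph{Notation.}
We write $\dom f$, $f^*$ and $\partial f$ for the domain, conjugate and subdifferential of a convex function $f$, $B^*$ for the adjoint of $B$, and $\cI$ for the identity. For a self-adjoint positive semidefinite $\cM$, put $\langle u,w\rangle_\cM:=\langle u,\cM w\rangle$ and $\|w\|_\cM:=\langle w,w\rangle_\cM^{1/2}$, so that $\|\cM w\|\le\|\cM\|^{1/2}\|w\|_\cM$. The graph of a set-valued operator $\cT$ is $\gph(\cT):=\{(p,v)\mid v\in\cT p\}$. The operator is monotone if $\langle q-p,u-v\rangle\ge0$ for all $(q,u),(p,v)\in\gph(\cT)$. It is maximal monotone if, moreover, every pair $(q,u)$ that satisfies this inequality for all $(p,v)\in\gph(\cT)$ lies in $\gph(\cT)$.

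\section{Ergodic convergence of the dPPA}\label{sec:2}

Let $\cT:\W\to2^\W$ be maximal monotone. As in \cite{bredies}, a self-adjoint positive semidefinite linear operator $\cM$ on $\W$ is called an \emph{admissible preconditioner} if $(\cM+\cT)^{-1}\cM w$ is a single point for every $w\in\W$. Starting from $w^0\in\W$, the dPPA with relaxation factor $\rho\in(0,2]$ seeks a zero of $\cT$ by the iteration
\begin{equation}\label{alg:dPPA}
\bw^t=(\cM+\cT)^{-1}\cM w^t,\qquad w^{t+1}=(1-\rho)w^t+\rho\bw^t,\qquad t=0,1,\ldots.
\end{equation}
The first equation says that $\cM(w^t-\bw^t)\in\cT\bw^t$. This gives the inequality of the title.

\begin{proposition}\label{prop:key}
For all $(p,v)\in\gph(\cT)$ and $t\ge0$, the iterates \eqref{alg:dPPA} satisfy
\begin{equation}\label{eq:key}
2\rho\,\langle\bw^t-p,v\rangle\le\|w^t-p\|_\cM^2-\|w^{t+1}-p\|_\cM^2 .
\end{equation}
\end{proposition}

\begin{proof}
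Put $e=\bw^t-p$ and $d=w^t-\bw^t$. The right-hand side equals
\[
\|e+d\|_\cM^2-\|e+(1-\rho)d\|_\cM^2=2\rho\langle e,\cM d\rangle+\rho(2-\rho)\|d\|_\cM^2 .
\]
The last term is non-negative, and $\langle e,\cM d\rangle\ge\langle e,v\rangle$ by monotonicity, since $\cM d\in\cT\bw^t$.
\end{proof}

We can now prove the main theorem, with the hypotheses and conclusion of \cite[Theorem~1]{chen}.

\begin{theorem}\label{thm:main}
Suppose that the maximal monotone operator $\cT$ has a zero, that $\cM$ is an admissible preconditioner, and that $(\cM+\cT)^{-1}$ is $L$-Lipschitz continuous on its domain. Then, for every $\rho\in(0,2]$ and $w^0\in\W$, the averages $\bw_a^k$ of the dPPA \eqref{alg:dPPA}, defined by \eqref{def:ergodic}, converge to a zero of $\cT$.
\end{theorem}

\begin{proof}
For every zero $p$ of $\cT$, the inclusion $\cM p\in(\cM+\cT)p$ and \eqref{eq:key} with $v=0$ show that
\begin{equation}\label{eq:zero}
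p=(\cM+\cT)^{-1}\cM p\qquad\text{and}\qquad\|w^t-p\|_\cM\ \text{is non-increasing in }t .
\end{equation}

\emph{(i) The averages are bounded.} Fix a zero $p$. By \eqref{eq:zero}, for all $t$,
\[
\|\bw^t-p\|\le L\|\cM(w^t-p)\|\le L\|\cM\|^{1/2}\|w^0-p\|_\cM .
\]

\emph{(ii) Every cluster point is a zero.} Averaging \eqref{eq:key} over $t=0,\ldots,k$ gives
\begin{equation}\label{eq:gap}
\langle\bw_a^k-p,v\rangle\le\frac{\|w^0-p\|_\cM^2}{2\rho(k+1)}\qquad\forall\,(p,v)\in\gph(\cT).
\end{equation}
So a cluster point $q$ of $\{\bw_a^k\}$ satisfies $\langle q-p,0-v\rangle\ge0$ for all $(p,v)\in\gph(\cT)$, and $0\in\cT q$ by maximality.

\emph{(iii) There is only one cluster point.} Let $p$ and $q$ be cluster points. Both are zeros, so by \eqref{eq:zero} the numbers
\[
\langle w^t,p-q\rangle_\cM=\tfrac12\big(\|w^t-q\|_\cM^2-\|w^t-p\|_\cM^2+\|p\|_\cM^2-\|q\|_\cM^2\big)
\]
converge to some $\ell$. Since $\bw^t=w^t+(w^{t+1}-w^t)/\rho$, the numbers $\langle\bw^t,p-q\rangle_\cM$ also converge to $\ell$, and hence so do their averages $\langle\bw_a^k,p-q\rangle_\cM$. Passing to subsequences gives $\langle p,p-q\rangle_\cM=\ell=\langle q,p-q\rangle_\cM$. Thus $\|p-q\|_\cM=0$, so $\cM p=\cM q$, and $p=q$ by \eqref{eq:zero}.

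A bounded sequence in $\W$ with only one cluster point converges to it.
\end{proof}

\begin{remark}
Steps (ii) and (iii) take limits of $\bw_a^k$ only inside linear functionals. Read with weak cluster points, the same proof therefore gives weak convergence in any real Hilbert space, for a bounded $\cM$ whose range need not be closed. In that setting strong convergence can fail even for $\cM=\cI$ and $\rho=1$ \cite{bauschke}.
\end{remark}

\section{Ergodic convergence of the PR splitting method}\label{sec:3}

Now let $\W=\Y\times\Z\times\X$. The Karush-Kuhn-Tucker (KKT) conditions for COP \eqref{primal} read
\begin{equation}\label{eq:KKT}
-B_1^*x\in\partial f_1(y),\qquad-B_2^*x\in\partial f_2(z),\qquad B_1y+B_2z=c .
\end{equation}
For $i=1,2$, fix a self-adjoint positive semidefinite operator $\Sigma_{f_i}$, possibly zero, such that
\begin{equation}\label{eq:Sigma}
f_i(u')\ge f_i(u)+\langle g,u'-u\rangle+\tfrac12\|u'-u\|_{\Sigma_{f_i}}^2\qquad\forall\,u,u'\in\dom f_i,\ g\in\partial f_i(u).
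\end{equation}
We work under the two assumptions of \cite{chen}.

\begin{assumption}\label{ass:KKT}
Some point of $\W$ satisfies \eqref{eq:KKT}.
\end{assumption}

\begin{assumption}\label{ass:pd}
For $i=1,2$, the operator $\Sigma_{f_i}+B_i^*B_i+\cT_i$ is positive definite.
\end{assumption}

For $w=(y,z,x)$, set
\begin{equation}\label{def:TM}
\cT w=\begin{pmatrix}\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z\end{pmatrix},
\qquad
\cM=\begin{bmatrix}\sigma B_1^*B_1+\cT_1&0&B_1^*\\0&\cT_2&0\\B_1&0&\sigma^{-1}\cI\end{bmatrix}.
\end{equation}
The zeros of $\cT$ are the solutions of \eqref{eq:KKT}. The next proposition is due to Sun et al.~\cite{sun}, and we verify it here to keep the paper self-contained. We use three textbook facts \cite[Chapter~12]{rw}: the subdifferential of a proper closed convex function is maximal monotone; adding a monotone linear map preserves maximal monotonicity; and a maximal monotone operator that is strongly monotone has an everywhere defined, single-valued, Lipschitz continuous inverse.

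\begin{proposition}[\cite{sun}]\label{prop:equiv}
Let Assumption~\ref{ass:pd} hold, and let $\cT$ and $\cM$ be given by \eqref{def:TM}. Then $\cT$ is maximal monotone, $\cM$ is an admissible preconditioner, $(\cM+\cT)^{-1}$ is Lipschitz continuous, and Algorithm~\ref{alg:pADMM} is the dPPA \eqref{alg:dPPA}.
\end{proposition}

\begin{proof}
The operator $\cT$ is the subdifferential of $f_1(y)+f_2(z)+\langle c,x\rangle$ plus a skew-adjoint linear map, so it is maximal monotone. The operator $\cM$ is positive semidefinite because
\[
\langle w,\cM w\rangle=\|y\|_{\cT_1}^2+\|z\|_{\cT_2}^2+\sigma^{-1}\|x+\sigma B_1y\|^2 .
\]
Put $\cS_i:=\partial f_i+\sigma B_i^*B_i+\cT_i$. Adding two copies of \eqref{eq:Sigma} gives $\langle g-g',u-u'\rangle\ge\|u-u'\|_{\Sigma_{f_i}}^2$ for $g\in\partial f_i(u)$ and $g'\in\partial f_i(u')$. By Assumption~\ref{ass:pd} and $\sigma>0$, the maximal monotone operator $\cS_i$ is therefore strongly monotone, and $\cS_i^{-1}$ is everywhere defined and Lipschitz continuous.

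For $r=(r_1,r_2,r_3)$ and $\bw=(\by,\bz,\bx)$, the inclusion $r\in(\cM+\cT)\bw$ reads
\[
r_1\in\cS_1\by+2B_1^*\bx,\qquad r_2\in\partial f_2(\bz)+\cT_2\bz+B_2^*\bx,\qquad r_3=c-B_2\bz+\sigma^{-1}\bx .
\]
Solving the third relation for $\bx$ and substituting in the second, we get the equivalent system
\begin{equation}\label{eq:triangular}
\bz=\cS_2^{-1}\big(r_2-\sigma B_2^*(r_3-c)\big),\qquad
\bx=\sigma(r_3+B_2\bz-c),\qquad
\by=\cS_1^{-1}(r_1-2B_1^*\bx).
\end{equation}
Hence $(\cM+\cT)^{-1}$ is everywhere defined, single-valued and Lipschitz continuous, and $\cM$ is admissible.

For $r=\cM w^k$ we have $\sigma r_3=x^k+\sigma B_1y^k$, $r_2=\cT_2z^k$ and $r_1=\cT_1y^k+\sigma B_1^*r_3$. The middle equation of \eqref{eq:triangular} is then Step~2. It also gives $\sigma r_3=\bx-\sigma(B_2\bz-c)$, so the other two equations become
\[
\cT_2z^k-B_2^*\big(x^k+\sigma(B_1y^k-c)\big)\in\cS_2\bz,\qquad
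\cT_1y^k-B_1^*\big(\bx+\sigma(B_2\bz-c)\big)\in\cS_1\by .
\]
These are the necessary and sufficient optimality conditions of Steps~1 and~3.
\end{proof}

This yields \cite[Corollary~1]{chen}, in which $\rho=2$ is the PR splitting method with semi-proximal terms.

\begin{corollary}\label{cor:PR}
Under Assumptions~\ref{ass:KKT} and~\ref{ass:pd}, for every $\rho\in(0,2]$ the averages $\bw_a^k$ of Algorithm~\ref{alg:pADMM} converge to a point $(y^*,z^*,x^*)$ such that $(y^*,z^*)$ solves \eqref{primal} and $x^*$ solves \eqref{dual}.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:equiv} and Theorem~\ref{thm:main}, the averages converge to a solution of \eqref{eq:KKT}. For every feasible $(y,z)$ and every $x$, the Fenchel-Young inequality gives
\[
f_1(y)+f_2(z)\ge-f_1^*(-B_1^*x)-f_2^*(-B_2^*x)-\langle c,x\rangle ,
\]
with equality at any solution of \eqref{eq:KKT}. So the limit is optimal for both problems.
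\end{proof}

\section{Conclusion}\label{sec:4}

We derived the ergodic convergence of the dPPA, and with it that of the PR splitting method, from inequality \eqref{eq:key}. Tested on the whole graph of $\cT$, the inequality shows that cluster points of the averages are solutions. Tested at the zeros of $\cT$, it shows that the averages are bounded and have a single cluster point. The argument never needs the averages of $\{w^k\}$ to converge, even in the semi-norm of $\cM$, which is why Baillon's theorem can be dispensed with.

\appendix

\section{Ergodic convergence of the dPPA without Lipschitz continuity}\label{app}

The proof of Theorem~\ref{thm:main} uses Lipschitz continuity only in step (i). In finite dimensions, inequality \eqref{eq:gap} can take its place. Admissibility can be weakened at the same time.

\begin{theorem}\label{thm:general}
Let $\cT:\W\to2^\W$ be maximal monotone with $\cT^{-1}(0)\neq\emptyset$, and let $\cM$ be a self-adjoint positive semidefinite linear operator that is one-to-one on $\cT^{-1}(0)$. Let $\rho\in(0,2]$, and let $\{w^t\}$ and $\{\bw^t\}$ be any sequences with
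\[
\cM(w^t-\bw^t)\in\cT\bw^t,\qquad w^{t+1}=(1-\rho)w^t+\rho\bw^t,\qquad t\ge0 .
\]
Then $\{\bw_a^k\}$ converges to a zero of $\cT$. In particular, Theorem~\ref{thm:main} holds for every admissible preconditioner, without the Lipschitz hypothesis.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:key}, the second half of \eqref{eq:zero}, and steps (ii) and (iii) remain valid, with the final implication $\cM p=\cM q\Rightarrow p=q$ now a hypothesis. It remains to show that $\{\bw_a^k\}$ is bounded.

Suppose not. Along a subsequence, $\|\bw_a^k\|\to\infty$ and $\bw_a^k/\|\bw_a^k\|\to h$ with $\|h\|=1$. Fix a zero $w^*$. As $\|w^t-w^*\|_\cM$ is non-increasing, $\{\cM w^t\}$ is bounded. Hence so are $\{\cM\bw^t\}$ and $\{\cM\bw_a^k\}$, and $\cM h=0$. For $(p,v)\in\gph(\cT)$, dividing \eqref{eq:gap} by $\|\bw_a^k\|$ and passing to the limit gives $\langle h,v\rangle\le0$. By monotonicity,
\[
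\langle w^*+h-p,\,0-v\rangle=\langle w^*-p,\,0-v\rangle-\langle h,v\rangle\ge0 .
\]
By maximality, $w^*+h$ is a zero. It differs from $w^*$ and has the same image under $\cM$, a contradiction.

Finally, an admissible $\cM$ is one-to-one on $\cT^{-1}(0)$ by the first half of \eqref{eq:zero}.
\end{proof}

\begin{remark}
Admissibility does not imply the Lipschitz hypothesis. For $\cT(a,b)=(a,b^3)$ on $\mathbb{R}^2$, the preconditioner $\cM=\operatorname{diag}(1,0)$ is admissible, while $(\cM+\cT)^{-1}(r_1,r_2)=(r_1/2,\,r_2^{1/3})$.
\end{remark}

\begin{remark}
The boundedness in Theorem~\ref{thm:general} can also be deduced from the work of Li, Rockafellar and Sun \cite[Lemma~3.5 and Theorem~3.6]{li}, who exclude the same recession directions $h$. A condition similar to our injectivity hypothesis replaces admissibility in the point-wise analysis of Alcantara~\cite{alcantara}.
\end{remark}

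\end{document}
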